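# LOCAL SOLUTIONS OF THE WOLFE DUAL OF AN ANALYTIC CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local solutions of Wolfe's dual are determined for convex programs whose functions are real analytic on the whole space or, more generally, differentiable and faithfully convex. A dual feasible point is a local solution if and only if the primal objective takes the same value at some point which, for each constraint, either satisfies that constraint or strictly satisfies its linearization. No strict convexity, nonsingular Hessian or constraint qualification is assumed. For rational polynomials of fixed degree the criterion can be tested in polynomial time. Sharp bounds are obtained for the number of nonglobal local maximum values and, for quadratic data, for the order of ascent from a point that is not a local solution. For convex data that are only infinitely differentiable, the criterion can fail and recognizing a local solution is co-NP-hard.

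**Introduction.** The dual which Wolfe [14] associates with a convex program is in general not a convex program. It may therefore have local solutions that are not solutions. This note asks which points these are and what they say about the primal problem.

The converse duality theorems of Hanson [7], Huard [8] and Mangasarian [9] are proved by inverting the gradient or the Hessian of the Lagrangian. In that situation a local solution of the dual already solves the primal, and the question does not arise. A nonsingular Hessian is also assumed by Craven and Mond [3], and by Fujiwara, Han and Mangasarian [5], who study local solutions of the dual through second order conditions. Other converse theorems rest on the uniqueness of the minimizer of the Lagrangian (see Geoffrion [6]). Dorn [4] allows a singular Hessian when the objective is quadratic and the constraints are linear. One quadratic constraint, however, changes matters. The minimum of $x_1^2$ subject to $x_1-1-x_2^2\ge0$ is 1. The dual constraints are $u=2x_1$, $ux_2=0$, $u\ge0$, so that $x=(0,1)'$, $u=0$ is a local solution of the dual with value 0.

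The starting point here is the multiplier $v^0$ which Mangasarian attaches to the equality constraints of the dual. In [9] nonsingularity is used twice, first to obtain $v^0$ and then to show that it vanishes. It will be shown that for analytic data $v^0$ exists at every local solution, however singular the Hessian, and that the existence of a suitably restricted $v^0$ is equivalent to local optimality. Local optimality can then be decided by linear programming, whereas for nonconvex quadratic programs in general the question is co-NP-hard (Murty and Kabadi [10]).

Several ideas are borrowed. Faithful convexity is due to Rockafellar [12], who used it to exclude gaps in Lagrangian duality. The successive enlargement of an index set in the main proof is modelled on the procedures of Abrams and Kerzner [1] and Borwein and Wolkowicz [2] for primal problems without a constraint qualification. The exponent $2^d$ found below has a counterpart in the error bounds of Wang and Pang [13] for convex quadratic inequalities.

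The notation is that of [9]. Vectors are columns, transposition is marked by a prime, $\nabla$ is the gradient in $x$, and $|\cdot|$ is the Euclidean norm. Throughout, $\varphi$ is convex and $g_1,\dots,g_m$ are concave, and all are differentiable on $R^n$. Their gradients are then continuous ([11], Theorem 25.5). The data are called *faithfully convex* if each of these functions, whenever it is affine on a segment, is affine on the whole line containing the segment. Real analytic functions on $R^n$ have this property. We shall often use the fact that a finite convex function which is constant on one line is constant on each parallel line ([11], Corollary 8.6.1).

**The Converse Theorem of Huard and Mangasarian** ([8], [9]): *Consider the primal problem*

$$\text{Minimize } \varphi(x) \tag{1}$$

$$\text{subject to } g(x)\ge0, \tag{2}$$

*and its dual*

$$\text{Maximize } \psi(x,u)\equiv\varphi(x)-u'g(x) \tag{3}$$

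$$\text{subject to } \nabla\psi(x,u)=0 \tag{4}$$

$$\text{and } u\ge0. \tag{5}$$

*Suppose that the data are twice continuously differentiable, that $(x^0,u^0)$ solves the dual, and that the Hessian $H$ of $\psi(\cdot,u^0)$ at $x^0$ is nonsingular. Then $x^0$ solves the primal and $\varphi(x^0)=\psi(x^0,u^0)$.*

A *local solution* of the dual is a point which maximizes $\psi$ among the points $(x,u)$ near it that satisfy (4), (5). For a set $J$ of indices, the *subproblem* $P_J$ is the primal with only the constraints $g_i\ge0$, $i\in J$, retained.

**The Line Condition.** Fix a dual feasible point $(x^0,u^0)$. Put $\psi^0=\psi(x^0,u^0)$, $I=\{i:u_i^0>0\}$, and

$$\begin{aligned}
\ell_i(v)&=g_i(x^0)+v'\nabla g_i(x^0),\qquad r_i(v)=\ell_i(v)-g_i(x^0+v),\\
r_0(v)&=\varphi(x^0+v)-\varphi(x^0)-v'\nabla\varphi(x^0).
\end{aligned}\tag{6}$$

The remainders $r_0,\dots,r_m$ are convex and nonnegative, and vanish at $0$. Since $(x^0,u^0)$ satisfies (4), we have for all $v$ and $u$

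$$\psi(x^0+v,u)-\psi^0=-(u-u^0)'\ell(v)+r_0(v)+\sum_{i=1}^m u_ir_i(v). \tag{7}$$

Define

$$R_J(v)=r_0(v)+\sum_{i\in J}r_i(v),\qquad N_J=\{v:R_J(v)=0\}. \tag{8}$$

The *line condition* is said to hold at $(x^0,u^0)$ if $N_J$ is a linear subspace for every $J\supseteq I$.

For faithfully convex data it holds at every dual feasible point. Indeed, if $r_i(v)=0$, then $r_i$ vanishes on the segment from $0$ to $v$ and hence at all multiples of $v$. Its zero set, being convex, is therefore a subspace. The condition also holds, for arbitrary data, if $x^0$ is the only minimizer of $\psi(\cdot,u^0)$, because (7) then gives $N_I=\{0\}$. This covers both a nonsingular $H$ and the strict convexity assumed in [9].

Suppose that $N_J$ is a subspace. Then $r_0$ and the $r_i$, $i\in J$, are unchanged by translations in $N_J$. Moreover $R_J$ is positive on the sphere of radius $\sigma>0$ in the orthogonal complement of $N_J$. By compactness and convexity there is a $\mu>0$, depending on $\sigma$, such that

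$$R_J(v)\ge\mu|v|\qquad\text{for } v\perp N_J,\ |v|\ge\sigma. \tag{9}$$

Hence $|b'v|\le|b|\sigma+|b|R_J(v)/\mu$ for every $b\perp N_J$ and every $v$. For such a $b$ and any $\eta>0$ there is thus a number $M(\eta)>0$ with

$$|b'v|\le\eta+M(\eta)R_J(v)\qquad\text{for all } v. \tag{10}$$

**The Local Converse Duality Theorem.** *Let $(x^0,u^0)$ be a dual feasible point at which the line condition holds. The following statements are equivalent.*

*(a) The point $(x^0,u^0)$ is a local solution of the dual.*

*(b) There is a $y$ with $\varphi(y)=\psi(x^0,u^0)$ such that, for each $i$,*

$$g_i(y)\ge0\qquad\text{or}\qquad g_i(x^0)+(y-x^0)'\nabla g_i(x^0)>0. \tag{11}$$

*(c) There are a set $J\supseteq I$ and a vector $v^0$ such that*

$$v^0\in N_J,\qquad \ell_i(v^0)=0\ \ (i\in J),\qquad \ell_i(v^0)>0\ \ (i\notin J). \tag{12}$$

*When (c) holds, $y=x^0+v^0$ satisfies (b) and solves $P_J$.*

*Proof:* Assume (c) and put $y=x^0+v^0$. By (6), $g_i(y)=0$ for $i\in J$, and by (7), $\psi(y,u^0)=\psi^0$. Since $I\subseteq J$, it follows that $\varphi(y)=\psi^0$, and (b) holds. Every $x$ feasible for $P_J$ satisfies $\varphi(x)\ge\psi(x,u^0)\ge\psi^0$, so $y$ solves $P_J$.

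For any $y$ and any dual feasible $(x,u)$, equation (4) and the convexity of $\varphi$ give

$$\begin{aligned}\psi(x,u)&=\psi(x,u)+(y-x)'\nabla\psi(x,u)\\ &\le\varphi(y)-\sum_i u_i\,[\,g_i(x)+(y-x)'\nabla g_i(x)\,].\end{aligned} \tag{13}$$

Assume (b). Under the first alternative of (11) the $i$th bracket is nonnegative for all $x$, by concavity. Under the second it is positive for $x$ near $x^0$, by continuity. This proves (a).

To show that (a) implies (c) we use the following *test*. Put $J_0=I$, and write $N_j$, $R_j$ for $N_{J_j}$, $R_{J_j}$. At stage $j=1,2,\dots$ consider the linear system

$$v\in N_{j-1},\qquad \ell_i(v)=0\ \ (i\in J_{j-1}),\qquad \ell_i(v)\ge0\ \ (i\notin J_{j-1}). \tag{14}$$

If it is inconsistent, the test *fails*. Otherwise let $J_j$ be the set of $i$ for which $\ell_i$ vanishes at every solution. By averaging solutions we obtain one, say $v^j$, with $\ell_i(v^j)>0$ for all $i\notin J_j$. If $N_j=N_{j-1}$, then $J_j$ and $v^j$ satisfy (12), and the test *succeeds*. If not, the dimension has dropped and we go to the next stage. There are at most $1+\dim N_I$ stages.

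It suffices to show that if the test fails, say at stage $k$, then (a) is false. We first find $m$-vectors $w^1,\dots,w^k$, $n$-vectors $b_1,\dots,b_k$ and a set $J_k\supseteq J_{k-1}$ such that

$$w_i^j>0\ \ (i\in J_j\setminus J_{j-1}),\qquad w_i^j=0\ \ (i\notin J_j),\qquad b_j\perp N_{j-1}, \tag{15}$$

$$(w^j)'\ell(v)\equiv b_j'v\ \ (j<k),\qquad (w^k)'\ell(v)\equiv b_k'v-1. \tag{16}$$

Let $j<k$ and $i\in J_j\setminus J_{j-1}$. The maximum of $\ell_i$ subject to (14) is zero. By linear programming duality there is a vector $w$, nonnegative outside $J_{j-1}$, such that $\ell_i+w'\ell$ vanishes on $N_{j-1}$. Adding these relations over $i$ gives a $w^j$ which is positive on $J_j\setminus J_{j-1}$ and nonnegative outside $J_j$, and for which $(w^j)'\ell$ vanishes on $N_{j-1}$. Evaluation at $v^j$ shows that $w^j$ is zero outside $J_j$. For $j=k$, Farkas' lemma gives a $w^k$, nonnegative outside $J_{k-1}$, with $(w^k)'\ell=-1$ on $N_{k-1}$. We put $J_k=J_{k-1}\cup\{i:w_i^k>0\}$. With $b_j$ the gradient of $(w^j)'\ell$, this establishes (15) and (16).

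For positive numbers $\tau_1,\dots,\tau_k$ define

$$\epsilon_0=1,\qquad\epsilon_j=\tau_1\cdots\tau_j,\qquad u=u^0+\sum_{j=1}^k\epsilon_jw^j. \tag{17}$$

Then $u_i=0$ outside $J_k$. If $i$ appears first in $J_h$, then $u_i=\epsilon_h\,(w_i^h+O(\max_j\tau_j))$, where $w^0=u^0$ and $w_i^h>0$. Hence there are constants $\kappa,\tau^*\in(0,1]$ such that, whenever all $\tau_j\le\tau^*$, we have $u_i\ge\kappa\epsilon_j$ for $i\in J_j$ and $0\le j\le k$. In particular $u\ge0$, and

$$T(v)\equiv r_0(v)+\sum_i u_ir_i(v)\ge\kappa\epsilon_jR_j(v),\qquad j=0,\dots,k. \tag{18}$$

Substitution of (16) and (17) in (7) gives

$$\psi(x^0+v,u)-\psi^0=\epsilon_k-\sum_{j=1}^k\epsilon_jb_j'v+T(v). \tag{19}$$

Let $0<\delta<1$, and let $M(\eta)$ serve in (10) for all the pairs $b_j$, $J_{j-1}$. Choose $\tau_k,\tau_{k-1},\dots,\tau_1$, in that order, in $(0,\tau^*]$ and so small that

$$\tau_jM(\eta_j)\le\frac{\kappa}{2k},\qquad\text{where } \eta_j=\frac{\delta}{k}\,\tau_{j+1}\cdots\tau_k,\quad \eta_k=\frac\delta k. \tag{20}$$

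By (10) and (18),

$$\epsilon_j|b_j'v|\le\epsilon_j\eta_j+\epsilon_{j-1}\tau_jM(\eta_j)R_{j-1}(v)\le\frac{\delta\epsilon_k}{k}+\frac{T(v)}{2k}.$$

Summing over $j$ and using (18) once more, we obtain for all $v$

$$\psi(x^0+v,u)-\psi^0\ge\epsilon_k\Big[1-\delta+\frac\kappa2R_k(v)\Big]. \tag{21}$$

By (19) the left side is unchanged by translations in $N_k$. By (9) and (21) it tends to infinity with $|v|$ on the orthogonal complement of $N_k$. It therefore attains its minimum over $R^n$ at some $\bar v\perp N_k$. The point $(x^0+\bar v,u)$ is dual feasible, and by (21) its value exceeds $\psi^0$.

At $v=0$ the left side of (21) equals $\epsilon_k$. Consequently $R_k(\bar v)\le2\delta/\kappa$, and (9) shows that $\bar v\to0$ as $\delta\to0$. If the $\tau_j$ are also taken smaller than $\delta$, then $u\to u^0$. Thus (a) is false, and the proof is complete.

**Consequences.** If $N_I=\{0\}$, then $v^0=0$ and (12) gives $g(x^0)\ge0$, so that $x^0$ solves the primal. This recovers the theorem of Huard and Mangasarian. If the line condition holds and the constraints are linear, then $g(y)=\ell(v^0)\ge0$ and $y$ solves the primal, as in Dorn's theorem.

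If the data are twice continuously differentiable, then $v^0\in N_I$ implies $(v^0)'Hv^0=0$. As $H$ is positive semidefinite, (12) gives

$$Hv^0=0,\qquad \ell(v^0)\ge0,\qquad (u^0)'\ell(v^0)=0. \tag{22}$$

Together with dual feasibility, these are the Kuhn-Tucker conditions for the dual that are written down in [9]. Hence *under the line condition they hold at every local solution, whether or not $H$ is singular.*

Finally, the proof shows that the test succeeds exactly at the local solutions. For faithfully convex data the zero set of $r_i$ is the subspace $L_i$ of directions along which $g_i$ is affine, and that of $r_0$ is the corresponding subspace $L_0$ for $\varphi$. These subspaces do not depend on $x^0$. For a polynomial $g_i$, linear equations for $L_i$ are obtained by equating to zero the coefficients of the nonconstant monomials in $v'\nabla g_i(x)$, and likewise for $\varphi$. Each stage of the test requires at most $m+1$ linear programs, built from these equations and the $\ell_i$ alone. Hence *for convex programs given by rational polynomials of fixed degree, the local optimality of a rational dual feasible point can be decided in polynomial time.*

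We turn to the values of $\psi$ at local solutions, which will be called *local values*. A local value is *false* if it is smaller than the supremum of the dual. A *Kuhn-Tucker pair* of $P_J$ is a dual feasible $(y,u)$ with $u_i=0$ outside $J$, $g_i(y)\ge0$ for $i\in J$, and $u'g(y)=0$. For such a pair $\varphi(y)$ is the minimum of $P_J$. Write $J(v)=\{i\ge1:v\in L_i\}$, so that $P_{J(v)}$ is obtained by discarding the constraints that are curved in the direction $v$.

**The Local Value Theorem.** *Let the data be faithfully convex, and let $p=\dim L_0$. Every local value is the minimum of a subproblem $P_{J(v)}$, with $v\in L_0$, that has a Kuhn-Tucker pair. If the data are polynomials, every such minimum is a local value. The number of false values is at most*

$$\sum_{0\le s<\min(m,p)}\binom ms. \tag{23}$$

*For all $m,p\ge1$ this bound is attained by a solvable, strictly feasible program with quadratic data in $m+p$ variables.*

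*Proof:* At a local solution take $v=v^0$ and $y=x^0+v^0$ as in (12). Then $v\in L_0$, $I\subseteq J(v)$, and $g_i(y)=\ell_i(v)\ge0$ for $i\in J(v)$. We have seen that $y$ minimizes $\psi(\cdot,u^0)$ and that $(u^0)'g(y)=0$. So $(y,u^0)$ is a Kuhn-Tucker pair of $P_{J(v)}$ with $\varphi(y)=\psi^0$.

Conversely, let the data be polynomials, let $v\in L_0$, and let $(y,u)$ be a Kuhn-Tucker pair of $P_{J(v)}$. Along $v$ the function $\psi(\cdot,u)$ is affine and bounded below, hence constant. Thus $(y-\sigma v,u)$ is dual feasible, with value $\varphi(y)$, for every $\sigma$. For $i\notin J(v)$ the concave polynomial $\chi(\sigma)=g_i(y-\sigma v)$ has degree at least two and a negative leading coefficient. The linearization of $g_i$ at $y-\sigma v$ takes at $y$ the value $\chi-\sigma\,d\chi/d\sigma$, which tends to $+\infty$ with $\sigma$. For large $\sigma$, therefore, (b) holds at $(y-\sigma v,u)$.

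If $J(v)$ contains every index, then $y$ is primal feasible, and by (13) the value $\varphi(y)$ is not false. For a false value, then, $J(v)$ has fewer than $m$ members and $v\ne0$. The subspace $N=N_{J(v)}$ contains $v$, and $J(v)=\{i\ge1:L_i\supseteq N\}$, so $N$ determines the value. Starting from $L_0$, intersect successively with subspaces $L_i$, $i\in J(v)$, each of which lowers the dimension. This shows that $N=N_K$ for some $K\subseteq J(v)$ with fewer than $p$ members. Counting the sets $K$ gives (23).

For the last assertion let $x=(z,t)$ with $z\in R^m$, $t\in R^p$, and take

$$\varphi=\sum_{i=1}^m2^iz_i^2,\qquad g_i=z_i-1-(t_1+t_2i+\dots+t_pi^{p-1})^2 .$$

The program is strictly feasible, and $L_0=\{z=0\}$. Each $P_K$ has the Kuhn-Tucker pair with $t=0$, with $z_i=1$, $u_i=2^{i+1}$ for $i\in K$, and with $z_i=u_i=0$ otherwise. The minima $\sum_{i\in K}2^i$ are distinct, and the largest belongs to the full problem. If $K$ has fewer than $\min(m,p)$ members, let $t$ be the coefficient vector of the polynomial $\prod_{i\in K}(\xi-i)$, and put $v=(0,t)$. Then $J(v)=K$, so each such $K$ contributes a false value.

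Although there may be as many as $2^m-1$ false values, one never has to descend in order to reach a solution.

**The Ascending Path Theorem.** *Let the data be faithfully convex, and let $(x^1,u^1)$ solve the dual. Every dual feasible point $(x^0,u^0)$ is joined to $(x^1,u^1)$ by a continuous dual feasible path along which $\psi$ does not decrease.*

*Proof:* For $j=0,1$ let $F_j(x)=\psi(x,u^j)-\psi(x^j,u^j)$. This function is nonnegative and faithfully convex. Its zero set is $x^j+S_j$, where $S_j$ is the subspace of directions along which it is affine, and therefore constant. Let $E$ be the orthogonal complement of $S_0\cap S_1$. After moving along segments on which $\psi$ is constant, we may assume $x^0,x^1\in E$. On $E$ every positive combination of $F_0$ and $F_1$ is strictly convex. It also has bounded level sets there, since by (9) a level set of $F_j$ lies within a bounded distance of $S_j$.

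For $0<\lambda<1$ let $x(\lambda)$ be the minimizer of $(1-\lambda)F_0+\lambda F_1$ on $E$. For every zero $x\in E$ of $F_0$,

$$(1-\lambda)F_0(x(\lambda))+\lambda F_1(x(\lambda))\le\lambda F_1(x). \tag{24}$$

Thus $F_1(x(\lambda))\le F_1(x^0)$, and by symmetry $F_0(x(\lambda))\le F_0(x^1)$. So $x(\lambda)$ is bounded, and by uniqueness of the minimizer it is continuous. By (24), every limit point as $\lambda\to0$ minimizes $F_0+F_1$ among the zeros of $F_0$ in $E$. There is only one such point, so $x(\lambda)$ has a limit $x(0)\in x^0+S_0$. In the same way it has a limit $x(1)\in x^1+S_1$.

With $u(\lambda)=(1-\lambda)u^0+\lambda u^1$, the path $(x(\lambda),u(\lambda))$ is dual feasible. Its value $\min_x\psi(x,u(\lambda))$ is concave on $[0,1]$ and largest at $\lambda=1$, hence nondecreasing. The segments from $x^0$ to $x(0)$ and from $x(1)$ to $x^1$, with $u$ fixed, complete the path.

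For quadratic data the nullity of $H$ governs how slow the ascent can be near a point that is not a local solution.

**The Order of Ascent Theorem.** *Let $\varphi$ and the $g_i$ be polynomials of degree at most two. Let $(x^0,u^0)$ be dual feasible but not a local solution, and let $d$ be the nullity of $H$. There is a $\gamma>0$ such that, for every small $\rho>0$, some dual feasible $(x,u)$ within distance $\rho$ of $(x^0,u^0)$ satisfies*

$$\psi(x,u)\ge\psi(x^0,u^0)+\gamma\rho^{2^d}. \tag{25}$$

*For no $d$ can the exponent be lowered.*

*Proof:* Here $r_i(v)=\frac12v'Q_iv$ with $Q_i$ positive semidefinite, and $N_I$ is the null space of $H$. The test fails at a stage $k\le d+1$, and we use the construction (17) with $\delta=\frac12$. Since $|b_j'v|$ is bounded by a multiple of $R_{j-1}(v)^{1/2}$, we may take $M(\eta)$ proportional to $1/\eta$. For a suitable constant $\alpha\in(0,1]$ and all small $\tau$, conditions (20) are then met by

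$$\tau_k=\tau,\qquad \tau_j=\alpha\,\tau_{j+1}\cdots\tau_k\quad(j<k).$$

With this choice all $\tau_j\le\tau$, $u-u^0=O(\tau)$, and $\alpha\epsilon_k=(\alpha\tau)^{2^{k-1}}$. By (21) the gain in $\psi$ is at least $\epsilon_k/2$. Inequality (25) will follow once we show that $\bar v=O(\tau)$.

Write $\bar v=z_0+\dots+z_k$, where $z_j\perp N_j$ for all $j$ and $z_j\in N_{j-1}$ for $j\ge1$. Put $u_0=1$, $K_0=I\cup\{0\}$ and $K_j=J_j\setminus J_{j-1}$. Since $\bar v$ minimizes (19),

$$\sum_{h=0}^k\sum_{i\in K_h}u_iQ_i\bar v=\sum_{h=1}^k\epsilon_hb_h. \tag{26}$$

Multiply (26) by $z_j'$. On the right the terms with $h\le j$ vanish by (15), and the others are $O(\epsilon_j\tau|z_j|)$. On the left the terms with $h<j$ vanish, and those with $h>j$ are $O(\epsilon_j\tau|z_j||\bar v|)$. For $i\in K_j$ we have $\kappa\epsilon_j\le u_i=O(\epsilon_j)$, and $Q_iz_s=0$ for $s>j$. Also $\sum_{i\in K_j}z_j'Q_iz_j=2R_j(z_j)$ is at least a fixed positive multiple of $|z_j|^2$. It follows that

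$$|z_j|=O\big(|z_0|+\dots+|z_{j-1}|+\tau|\bar v|+\tau\big).$$

Induction on $j$ gives $|\bar v|=O(\tau|\bar v|+\tau)$, and therefore $\bar v=O(\tau)$.

For sharpness we use a chain of squares, of the kind usually credited to Khachiyan. Let $n=m=d+1$ and

$$\varphi=x_1^2,\qquad g_i=x_i-x_{i+1}^2\ \ (i<n),\qquad g_n=x_n-1. \tag{27}$$

The point $x^0=0$, $u^0=0$ is dual feasible with value $0$, and $H$ has nullity $d$. A point $y$ satisfying (b) would have $y_1=0$, and (11) would give successively $y_2=\dots=y_n=0$. Then (11) fails for $i=n$, so the origin is not a local solution.

Let $(x,u)$ be dual feasible and within distance $\rho$ of the origin. If $d=0$, then $\psi=u-u^2/4\le\rho$. If $d\ge1$, put $y_n=1$, $y_{n-1}=2\rho$, and $y_i=y_{i+1}^2$ for $i<n-1$. The bracket with $i=n-1$ in (13) equals $2\rho-2x_n+x_n^2\ge0$, and the other brackets are at least $g_i(y)=0$. Hence

$$\psi(x,u)\le y_1^2=(2\rho)^{2^d},$$

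which completes the proof.

For $d\ge1$ the vector $v^0=(0,\dots,0,1)'$ satisfies (22) in example (27). Thus (12) cannot be replaced by the Kuhn-Tucker conditions of the dual.

**Other Functions and Constraints.** Infinite differentiability is no substitute for the line condition. Let $\beta(\sigma)=\sigma e^{-1/\sigma}$ for $\sigma>0$, and $\beta(\sigma)=0$ otherwise. This function is convex and infinitely differentiable, and for $\sigma>0$ its derivative lies strictly between $0$ and $1$. Hence

$$\Phi(\sigma,\xi)=\beta\big(\sqrt{\sigma^2+\xi^2}-\xi\big)$$

is convex, with $|\partial\Phi/\partial\sigma|\le1$. It is infinitely differentiable even at the origin, because the derivatives of $\beta$ vanish there to infinite order, while those of the square root grow only like powers of the reciprocal distance.

Let $h$ be an infinitely differentiable function on $R^q$, with $h(0)=0$, whose Hessian has norm at most one. Consider the problem

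$$\begin{aligned}&\text{Minimize } \tfrac12|z|^2+\Phi(h(z),\xi)\\ &\text{subject to } z_i-1\ge0\ \ (i=1,\dots,q),\qquad 1-(\xi-3)^2\ge0.\end{aligned} \tag{28}$$

The objective is convex, because $\Phi$ is the supremum of its tangent planes and $\frac12|z|^2+\alpha h(z)$ is convex for $|\alpha|\le1$. The problem is strictly feasible, and it has a solution since its feasible level sets are compact.

For $0<\xi<3$, both terms of $\partial\psi/\partial\xi=\partial\Phi/\partial\xi+2u_{q+1}(\xi-3)$ are nonpositive, and the first vanishes exactly when $h(z)=0$. In this region the dual constraints therefore say that $h(z)=0$, $u_{q+1}=0$, and $u_i=z_i\ge0$ for $i\le q$. The dual becomes

$$\text{Maximize } \sum_i z_i-\tfrac12|z|^2\qquad\text{subject to } h(z)=0,\ z\ge0. \tag{29}$$

So $z=0$, $\xi=1$, $u=0$ is a local solution if and only if $0$ is an isolated feasible point of (29). This happens, for instance, when $q=1$ and $h(z)=z$. Yet (b) fails, since $\varphi(y)=0$ forces the $z$-part of $y$ to vanish. Conditions (22) fail also, since $Hv^0=0$ forces the $z$-part of $v^0$ to vanish.

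Next, following the pattern of the reduction in [10], let $a$ be a vector of positive integers. Write $z=(s,t,\zeta)$, where $s$ and $t$ have the dimension of $a$, and let $h$ be the quadratic form

$$\sum_j(s_j+t_j-\zeta)^2+s't+\big(a'(s-t)\big)^2$$

divided by the sum of the absolute values of the entries of its Hessian. The feasible set of (29) is then a cone. It contains a nonzero point exactly when the components of $a$ can be split into two groups of equal sum, which is the NP-complete partition problem. Hence *recognizing a local solution of the dual is co-NP-hard for the infinitely differentiable, strictly feasible and solvable convex programs (28).*

Sign constraints $x\ge0$ cause no difficulty. The dual given for them in [9] arises from (3), (4), (5) by eliminating their multipliers, which are continuous functions of the remaining variables. The two forms therefore have corresponding local solutions, and the Local Converse Duality Theorem applies once the $x_j$ are counted among the $g_i$.

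## REFERENCES

1. R. A. Abrams and L. Kerzner, *A simplified test for optimality*, J. Optim. Theory Appl., **25**, 161-170 (1978)
2. J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., **83**, 495-530 (1981)
3. B. D. Craven and B. Mond, *On converse duality in nonlinear programming*, Operations Res., **19**, 1075-1078 (1971)
4. W. S. Dorn, *Duality in quadratic programming*, Q. Appl. Math., **18**, 155-162 (1960)
5. O. Fujiwara, S.-P. Han and O. L. Mangasarian, *Local duality of nonlinear programs*, SIAM J. Control Optim., **22**, 162-169 (1984)
6. A. M. Geoffrion, *Duality in nonlinear programming: a simplified applications-oriented development*, SIAM Rev., **13**, 1-37 (1971)
7. M. A. Hanson, *A duality theorem in nonlinear programming with nonlinear constraints*, Austral. J. Statist., **3**, 64-72 (1961)
8. P. Huard, *Dual programs*, IBM J. Res. Dev., **6**, 137-139 (1962)
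9. O. L. Mangasarian, *Duality in nonlinear programming*, Q. Appl. Math., **20**, 300-302 (1962); correction, **21**, 252 (1963)
10. K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Programming, **39**, 117-129 (1987)
11. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N. J., 1970
12. R. T. Rockafellar, *Ordinary convex programs without a duality gap*, J. Optim. Theory Appl., **7**, 143-148 (1971)
13. T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, **31**, 1-12 (1994)
14. P. Wolfe, *A duality theorem for nonlinear programming*, Q. Appl. Math., **19**, 239-244 (1961)
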